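\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\T}{^{\intercal}}
\newcommand{\flow}{f_{\rm low}}

\title{The Price of Local Lipschitz Smoothness for\\
Matrix-Free Optimization of Weakly Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many function values, gradients and Hessian-vector products are needed, in unrestricted dimension, to find a point where $\|\nabla f\|\le\epsilon$. The objective is bounded below and globally weakly convex, and the norm of its Hessian is bounded at the starting point only. On balls of fixed radius, the Hessian is Lipschitz with constant $L_0+L_1\|\nabla f\|^\alpha$, where $\alpha\in[0,1]$. For fixed positive problem constants and $\epsilon\to0$, the answer is $\Theta(\epsilon^{-\tau(\alpha)})$ with
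\[
\tau(\alpha)=\min\Big\{\frac94,\ \frac32+\frac\alpha4+\frac2{3-\alpha}\Big\}.
\]
The exponent is $13/6$ for globally Lipschitz Hessians and increases strictly until $\alpha=3-2\sqrt2$. Thus local smoothness, which leaves the optimal order $\epsilon^{-3/2}$ of Hessian evaluations unchanged, raises the order of the matrix-free cost. One deterministic Newton--Krylov method, which uses neither $\alpha$ nor any problem constant, attains the upper bound. The lower bound holds for all randomized algorithms.
\end{abstract}

Complexity analyses of Newton-type methods usually assume a globally Lipschitz Hessian, which already excludes $x^4$. Following the first-order condition of \cite{ZHSJ}, Xie et al.\ \cite{Xie} let the Lipschitz constant of the Hessian grow like $L_0+L_1\|\nabla f(x)\|$ on a ball around $x$. Under this condition and a lower bound on the curvature, Gratton, Jerad and Toint \cite{GJT} gave an adaptive Newton method that finds an $\epsilon$-stationary point in $\calO(|\log\epsilon|\,\epsilon^{-3/2})$ iterations. Fang, Marumo and Takeda \cite{FMT} have since obtained $\calO(\epsilon^{-3/2})$ under weaker assumptions; see \cite{SJD,Jerad} for related results. This order is optimal even for Lipschitz Hessians \cite{CDHS}. As for gradient methods \cite{CZLL}, the relaxation therefore appears to cost nothing.

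These bounds count Hessians. For large problems, \cite{GJT} computes the step by the Lanczos process, and the relevant cost is then the number of Hessian-vector products. The only bound given there on the length of this process is the dimension. When the Hessian is uniformly bounded and Lipschitz, the optimal matrix-free cost is known to be of order $\epsilon^{-7/4}$. Upper bounds are in \cite{CDHSacc,ROW,LiLin}, and lower bounds are due to Zhou \cite{Zhou} and, for randomized first-order methods, to Zhang et al.\ \cite{ZhangRand}. But a uniform bound on the Hessian again excludes the functions for which local smoothness was introduced, and the fast Newton methods of \cite{GJT0,GJT} bound the curvature \emph{from below only}. With a Lipschitz Hessian and no curvature bound at all, Adil et al.\ \cite{ABSZ} use one Hessian and $\tilde{\calO}(\epsilon^{-9/4})$ gradients, and lower bounds for such trade-offs are given in \cite{Wu}. These results do not say what a one-sided curvature bound is worth, or whether local smoothness remains free once products are counted.

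We answer both questions. We assume that $f$ is bounded below, that $\nabla^2f\succeq-\kappa I$ everywhere, and that $\|\nabla^2f(x_0)\|$ is bounded. The local Lipschitz constant of the Hessian is $L_0+L_1\|\nabla f\|^\alpha$, so that $\alpha=0$ is global smoothness and $\alpha=1$ is the condition of \cite{Xie,GJT}. The optimal dimension-free cost is then $\Theta(\epsilon^{-\tau(\alpha)})$, where
\[
\tau(\alpha)=\frac74+\frac{\min\{1,\beta\}}{2},\qquad
\beta=\frac{3+\alpha}{2}-\frac{2(1-\alpha)}{3-\alpha}.
\]
In particular $\tau(0)=13/6$, and $\tau(\alpha)=9/4$ exactly when $\alpha\ge\alpha_*=3-2\sqrt2$. Weak convexity thus improves on the exponent $9/4$ of \cite{ABSZ} under global smoothness. The gain shrinks as $\alpha$ grows and is gone for the class of \cite{GJT}. To our knowledge, the exponents below $9/4$, the lower bound $9/4$ under global weak convexity, and the resulting separation between local and global smoothness are new.

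The reason is geometric. A method that meets curvature $h$ pays $\epsilon^{-7/4}\sqrt h$, and it may have to travel a distance $R$ of order $1/\epsilon$. We show that, in the initial level set, the curvature at distance $R$ from $x_0$ is $\calO(R^\beta)$ for $\alpha<1$. For $\alpha\le\alpha_*$ we construct a curved valley, leading to the tip of a cone, that attains this bound. At the end of the valley we place a block chain in the spirit of \cite{Zhou}, with links adapted from \cite{CDHS}.

Section~\ref{s:algo} gives the assumptions, the method and the properties of its step. Section~\ref{s:upper} proves the curvature estimate and the upper bound, and Section~\ref{s:lower} proves the lower bound. Section~\ref{s:concl} concludes. Two calculus lemmas are proved in the appendices.

\paragraph*{Notations}
The symbol $\|\cdot\|$ is the Euclidean norm of vectors and the induced norm of linear and multilinear maps. The matrix variables of Section~\ref{s:lower} are treated as vectors and carry the Frobenius norm. We write $g=\nabla f$ and $H=\nabla^2f$. Where a third derivative does not exist, $\|\nabla^3\cdot\|$ means the local Lipschitz constant of the Hessian. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The constant $C$ may change from line to line. It depends only on the constants in AS.2--AS.5 below, and never on $\epsilon$ or the dimension.

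\section{A Newton--Krylov Method using Local Smoothness}\label{s:algo}

Fix $\alpha\in[0,1]$ and positive finite constants $\Delta,L_0,L_1,\delta,\kappa,M$. We consider functions $f:\R^n\to\R$ and starting points $x_0$ with the following properties.

\medskip\noindent
\textbf{AS.1} $f$ is of class $C^2$.

\noindent
\textbf{AS.2} $f(x_0)-\flow\le\Delta$, where $\flow=\inf f$.

\noindent
\textbf{AS.3} $\|H(y)-H(x)\|\le(L_0+L_1\|g(x)\|^\alpha)\|y-x\|$ whenever $\|y-x\|\le\delta$.

\noindent
\textbf{AS.4} $H(x)\succeq-\kappa I$ for all $x\in\R^n$.

\noindent
\textbf{AS.5} $\|H(x_0)\|\le M$.

\medskip
For $\alpha=0$ (with $0^0=1$), AS.3 says that $H$ is globally Lipschitz. The exponent $\alpha$ plays the same role as in the first-order condition of \cite{CZLL}. For $\alpha<1$ it permits growth like $\|x\|^q$, where
\begin{equation}\label{q}
q=\frac{3-\alpha}{1-\alpha},\qquad\text{so that}\qquad
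\alpha(q-1)=q-3,\qquad \beta=\frac{3+\alpha}2-\frac2q.
\end{equation}
The threshold $\alpha_*$ corresponds to $q=2+\sqrt2$, so quartic growth lies beyond it. Note that \cite{GJT} imposes AS.4 only on the initial level set. That case is covered by Corollary~\ref{c:main}. Some condition like AS.5 is needed for a dimension-free bound, because AS.1--AS.4 allow arbitrarily ill-conditioned convex quadratics.

An \emph{oracle call} takes a pair $(x,v)$ and returns $f(x)$, $g(x)$ and $H(x)v$. We write $g_k=g(x_k)$ and $H_k=H(x_k)$.

\begin{center}
\fbox{\parbox{0.94\textwidth}{
\textbf{Algorithm 1.1: Newton--Krylov using Local Smoothness (\textsf{NKLS})}
\begin{description}
\item[Step 0: Initialization.] Given $x_0$ and $\epsilon\in(0,1]$, set $r_0=\sqrt\epsilon$ and $k=0$.
\item[Step 1: Termination test.] If $\|g_k\|\le\epsilon$, return $x_k$.
\item[Step 2: Step and probe.] For $j=1,2,\dots$, let $\calK_j={\rm span}\{g_k,\dots,H_k^{j-1}g_k\}$. Over $\{s\in\calK_j:\|s\|\le r_k\}$, compute a minimizer $s_k$ of $g_k\T s+\frac12s\T H_ks$, with minimum value $-D_k$, and a minimizer $v_k$ of $\|g_k+H_ks\|$. Stop at the first $j$ for which
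\begin{equation}\label{stop}
\|g_k+H_kv_k\|\le \frac{4D_k}{r_k}+\frac\epsilon8 .
\end{equation}
\item[Step 3: Gradient at the probe.] Set $\pi_k=\|g(x_k+v_k)\|$. If $\pi_k\le\epsilon$, return $x_k+v_k$.
\item[Step 4: Acceptance test.] If
\begin{equation}\label{accept}
f(x_k)-f(x_k+s_k)\ge \pi_kr_k/8,
\end{equation}
the iteration is \emph{successful}: set $x_{k+1}=x_k+s_k$ and $r_{k+1}=r_k$. Otherwise set $x_{k+1}=x_k$ and $r_{k+1}=r_k/2$. Increase $k$ and return to Step~1.
\end{description}}}
\end{center}

The vector $s_k$ is the Lanczos trust-region step of \cite{GLRT}. Both subproblems of Step~2 are $j$-dimensional and are formed from the same $j$ products. The probe $x_k+v_k$ is a nearby point with a controlled gradient, at which AS.3 can be applied even if $g_k$ is large. Acceptance tests that involve the gradient at a trial point also appear in \cite{HH,GJT,FMT}.

We first bound the length of Step~2. No definiteness is required.

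\begin{lemma}\label{l:krylov}
If $H_k\preceq hI$ with $h>0$, then Step~2 stops with $j\le1+\sqrt{8h}\,\epsilon^{-1/4}$.
\end{lemma}

\begin{proof}
Drop the index $k$, fix $j$, and let $T$ be the compression of $H$ to $\calK_j$. The optimality conditions of the trust-region subproblem \cite[Section~7.2]{CGT} give $\lambda\ge0$ such that $A=T+\lambda I\succeq0$, $As=-g$ and $\lambda(r-\|s\|)=0$. Hence $D=\frac12s\T As+\frac12\lambda r^2\ge\frac12\lambda r^2$. The Fej\'er kernel
\[
p\big((h+\lambda)\sin^2\theta\big)=\frac{\sin^2(j\theta)}{j^2\sin^2\theta}
\]
defines a polynomial $p$ of degree $j-1$ with $p(0)=1$. On $[0,h+\lambda]$ it satisfies $0\le p(x)\le1$ and $xp(x)\le(h+\lambda)/j^2$.

Let $v=(I-p(A))s$, so that $\|v\|\le r$. Since $1-p$ vanishes at zero and $As=-g$, the vector $v$ is obtained by applying to $g$ a polynomial in $T$ of degree at most $j-2$. Therefore $Hv=Tv$, and
\[
\|g+Hv\|=\|Ap(A)s+\lambda v\|\le\frac{(h+\lambda)r}{j^2}+\lambda r\le\frac{hr}{j^2}+\frac{4D}{r}.
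\]
Thus \eqref{stop} holds once $j^2\ge8hr/\epsilon$, and $r\le\sqrt\epsilon$.
\end{proof}

From now on we set $L=L_0+L_1$ and assume that $\epsilon\le\min\{1,\delta^2/4\}$, so that $2r_k\le\delta$.

\begin{lemma}\label{l:step}
Suppose that AS.1 and AS.3 hold and that iteration $k$ reaches Step~4. Then
\begin{equation}\label{osc}
\|H(y)-H_k\|\le3L\pi_kr_k/\epsilon\qquad\text{whenever }\|y-x_k\|\le r_k .
\end{equation}
If moreover $24Lr_k^2\le\epsilon$, the iteration is successful.
\end{lemma}

\begin{proof}
Since $\pi_k>\epsilon$ and $\epsilon\le1$, we have $L_0+L_1\pi_k^\alpha\le L\pi_k/\epsilon$. Comparing both $H(y)$ and $H_k$ with $H(x_k+v_k)$ by AS.3 gives \eqref{osc}. If $24Lr_k^2\le\epsilon$, the right-hand side of \eqref{osc} is at most $\pi_k/(8r_k)$. Taylor's formula and \eqref{stop} then give $\pi_k\le4D_k/r_k+\pi_k/8+\pi_k/8$, that is, $D_k\ge3\pi_kr_k/16$. A second use of Taylor's formula yields $f(x_k)-f(x_k+s_k)\ge D_k-\pi_kr_k/16\ge\pi_kr_k/8$.
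\end{proof}

\section{Complexity Analysis of \textsf{NKLS}}\label{s:upper}

We begin with the estimates that do not need weak convexity. The last one is the analogue, under AS.3, of the path-length bound used in \cite{ABSZ}.

\begin{lemma}\label{l:iter}
Under AS.1--AS.3, \textsf{NKLS} returns a point with $\|g\|\le\epsilon$ after $\calO(\epsilon^{-3/2})$ iterations. Its iterates satisfy
\[
f(x_k)\le f(x_0),\qquad \|x_k-x_0\|\le8\Delta/\epsilon,\qquad \|H_k-H_0\|\le24L\Delta/\epsilon .
\]
\end{lemma}

\begin{proof}
Lemma~\ref{l:step} gives $r_k\ge\sqrt\epsilon\min\{1,(96L)^{-1/2}\}$, so the number of unsuccessful iterations is bounded by a constant. Summing \eqref{accept} over the successful ones gives $\sum\pi_kr_k\le8\Delta$. As $\pi_k>\epsilon$, this bounds their number and the length of the path. The last inequality follows by summing \eqref{osc}.
\end{proof}

To improve the bound on $H_k$ we compare Hessians along segments. Integrating AS.3 along a segment is wasteful, because the gradient can be very large on it. Weak convexity provides a detour on which the gradient is smaller.

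\begin{lemma}\label{l:detour}
Suppose that AS.1--AS.4 hold with $\alpha<1$. Let $d>0$, $\|x-y\|\le d$ and $E\ge2\kappa d^2$. If $f-\flow\le E$ on the segment $[x,y]$, then
\[
\|H(x)-H(y)\|\lesssim d\,\big(1+(E/d)^\alpha\big).
\]
\end{lemma}

\begin{proof}
By AS.3, the change of $H$ along a $C^1$ path is at most the integral of $L_0+L_1\|g\|^\alpha$ with respect to arc length. For $0<\lambda\le1/(2\kappa)$, let $P=P(\lambda,z)$ minimize $f+\|\cdot-z\|^2/(2\lambda)$, and let $P(0,z)=z$. Then $P+\lambda g(P)=z$ and $I+\lambda H\succeq I/2$. By the implicit function theorem, $P$ is $C^1$, with
\[
\|\partial_zP\|\le2,\qquad\|\partial_\lambda P\|\le2\|g(P)\| .
\]
For $z\in[x,y]$, minimality gives $\frac\lambda2\|g(P)\|^2\le f(z)-f(P)\le E$.

Set $\bar\lambda=d^2/E\le1/(2\kappa)$. Join $x$ to $P(\bar\lambda,x)$ by increasing $\lambda$, continue along $P(\bar\lambda,[x,y])$, and reach $y$ by decreasing $\lambda$. The middle piece has length at most $2d$, and $\|g\|\le\sqrt2E/d$ on it. Each of the other two pieces contributes at most
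\[
\int_0^{\bar\lambda}2\Big(\frac{2E}{\lambda}\Big)^{1/2}\Big(L_0+L_1\Big(\frac{2E}\lambda\Big)^{\alpha/2}\Big)d\lambda
\lesssim d\,\big(1+(E/d)^\alpha\big),
\]
where the integral converges because $\alpha<1$.
\end{proof}

\begin{lemma}\label{l:curv}
Suppose that AS.1--AS.5 hold with $\alpha<1$. If $R\ge1$, $\|x-x_0\|\le R$ and $f(x)\le f(x_0)$, then $\lambda_{\max}(H(x))\lesssim R^\beta$.
\end{lemma}

\begin{proof}
We first bound $f$ around $x_0$. A step of length $\delta$ along $-g_0$ shows that
\[
\delta\|g_0\|\le\Delta+\tfrac12M\delta^2+\tfrac16(L_0+L_1\|g_0\|^\alpha)\delta^3,
\]
so $\|g_0\|\lesssim1$. Set $\ell=R^{2/q}\in[1,R]$, and let $\Gamma$ be the maximum of $\|g\|$ on the ball of radius $\ell$ about $x_0$. Integrating twice along rays gives $\Gamma\le\|g_0\|+M\ell+\frac12(L_0+L_1\Gamma^\alpha)\ell^2$. Hence $\Gamma\lesssim\ell^{2/(1-\alpha)}=\ell^{q-1}$, and
\begin{equation}\label{ball}
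f-\flow\lesssim\ell^q=R^2\qquad\text{on this ball.}
\end{equation}

Let $v$ be a unit eigenvector for $h=\lambda_{\max}(H(x))$. Set $t=R^{(1-\alpha)/2}/\ell$, which lies in $[1/R,1]$, and
\[
z_\xi=(1-t)x+t(x_0+\xi v),\qquad|\xi|\le\ell .
\]
Then $\|z_\xi-x\|\le2tR$. By AS.4 and \eqref{ball}, $f-\flow\le\Delta+t(CR^2+2\kappa R^2)$ on $[x,z_\xi]$. Since $tR^2\ge1$, Lemma~\ref{l:detour} applies with $d=2tR$ and with $E$ a large constant multiple of $tR^2$. It gives
\begin{equation}\label{near}
\|H(z_\xi)-H(x)\|\le CtR^{1+\alpha}.
\end{equation}
Taking a second difference along the segment $\xi\mapsto z_\xi$, we obtain
\[
(h-CtR^{1+\alpha})\,t^2\ell^2\le f(z_\ell)+f(z_{-\ell})-2f(z_0)\le2E .
\]
Thus $h\lesssim tR^{1+\alpha}+R^2/(t\ell^2)$. By \eqref{q}, both terms equal $R^\beta$.
\end{proof}

\begin{theorem}\label{t:upper}
Suppose that AS.1--AS.5 hold and that $\epsilon\le\min\{1,\delta^2/4\}$. Then \textsf{NKLS} returns a point with $\|g\|\le\epsilon$ using $\calO(\epsilon^{-3/2})$ function and gradient evaluations and $\calO(\epsilon^{-\tau(\alpha)})$ Hessian-vector products. Without AS.4, the same holds with $\calO(\epsilon^{-9/4})$ products.
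\end{theorem}

\begin{proof}
If $H_k\preceq hI$ for all $k$, with $h\ge1$, Lemmas~\ref{l:krylov} and \ref{l:iter} bound the number of products by $\calO(\epsilon^{-7/4}\sqrt h)$. Lemma~\ref{l:iter} and AS.5 allow $h\lesssim\epsilon^{-1}$. If AS.4 holds and $\alpha<1$, Lemma~\ref{l:curv} with $R=1+8\Delta/\epsilon$ allows $h\lesssim\epsilon^{-\beta}$.
\end{proof}

\section{A Matching Lower Bound}\label{s:lower}

The exponent $\beta$ increases with $\alpha$, and $\beta=1$ amounts to $\alpha^2-6\alpha+1=0$, that is, to $\alpha=\alpha_*$. Until Theorem~\ref{t:lower} we fix $\alpha\in[0,\alpha_*]$, so that $3\le q<4$. Implied constants now depend only on $\alpha$, and $R$ is sufficiently large. We build a function for which accuracy $1/R$ is hard to reach. Define
\[
\ell=R^{2/q},\quad\rho=R^{(1-\alpha)/2},\quad K=R^\alpha,\quad A=R^3/\ell^2,\quad d=\rho R/\ell,\quad h=R^\beta .
\]
We shall use the relations
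\begin{equation}\label{rel}
\begin{gathered}
\rho^{q-1}=K\rho^2=R,\qquad\rho^{q-3}=A/d^2=K,\qquad h=A/d=Kd\le R,\\
R^{2/5}\le\rho\le\sqrt R\le\ell\le R,\qquad4\rho\le d\le R/2 .
\end{gathered}
\end{equation}
Fix a smooth nondecreasing function $\psi$ with $\psi=0$ on $(-\infty,\frac12]$ and $\psi=1$ on $[1,\infty)$. Let $\Lambda(x)=1+\int_1^x\psi$. This function is convex and nondecreasing, is constant for $x\le\frac12$, and satisfies $\Lambda(x)\ge x$, with equality for $x\ge1$. We also recall that every nonnegative $\varphi\in C^2(\R)$ with bounded second derivative satisfies
\begin{equation}\label{glaeser}
(\varphi')^2\le2\varphi\sup|\varphi''| .
\end{equation}

\subsection{A Cone, a Valley and a Chain}

The first ingredient is a weakly convex function of a scalar $t$ and a vector $w$. Its curvature in $w$ rises from $0$ at $t=2R$ to $h$ at $t=d$. Let
\[
c(t,w)=d\,\Lambda\Big(\frac{\|(t,w)\|}{d}\Big)-t,\qquad
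G(t,w)=R^2\Big[\Lambda\Big(2-\frac tR+\frac{R\,c(t,w)}{\ell^2}\Big)-\Lambda\Big(2-\frac tR\Big)\Big],
\]
and let $\sigma(t)=A\,\psi(2-t/R)/t$.

\begin{lemma}\label{l:cone}
The function $G$ is smooth, nonnegative and nondecreasing in $\|w\|$. Moreover:
\begin{enumerate}
\item[(i)] $\nabla^2G\succeq-CI$ and $\|\nabla^3G\|\lesssim K+\|w\|^{q-3}$ everywhere;
\item[(ii)] for $t\ge d$, $G$ and $\nabla G$ vanish at $(t,0)$, and $\nabla^2G(t,0)={\rm diag}(0,\sigma(t)I)$;
\item[(iii)] $\nabla G(t,w)\T(t-t_0,w)\ge-R|t-t_0|$ for all $(t,w)$ and all $t_0\ge d$;
\item[(iv)] $\|\partial_t^j\nabla^3G\|\lesssim Kt^{-j}$ for $j=0,1,2$, $d\le t\le3R$ and $\|w\|\le4\rho$.
\end{enumerate}
\end{lemma}

\begin{proof} See Appendix~\ref{a:cone}. \end{proof}

When $\alpha>0$, the axis $w=0$ cannot itself serve as a valley: $|\sigma'|$ reaches $K$ there, while AS.3 permits only bounded third derivatives where the gradient is small. We therefore add a coordinate $u$ and approach the tip of the cone sideways, along a curve $t=\gamma(u)$.

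\begin{lemma}\label{l:valley}
There is a smooth $\gamma:\R\to[2d,2R]$ with $\gamma(0)=2R$ and $\gamma=2d$ on $[R,\infty)$ such that, with $\bar\sigma=\sigma\circ\gamma$,
\begin{gather}
|\gamma'|\lesssim1,\qquad|\gamma''|+|\gamma'''|\lesssim1/R,\qquad|\gamma^{(j)}|\lesssim\gamma\,(R\rho)^{-j/2}\quad(j=1,2),\label{gam}\\
|\bar\sigma'|\lesssim\min\{1,(1+\bar\sigma)/\sqrt R\},\qquad|\bar\sigma''|+|\bar\sigma'''|\lesssim\rho^{-2}.\label{sig}
\end{gather}
In particular $\bar\sigma(0)=0$, and $\bar\sigma=h/2$ on $[R,\infty)$.
\end{lemma}

\begin{proof} See Appendix~\ref{a:valley}. \end{proof}

The third ingredient turns curvature into oracle calls. Set
\[
r=R^{-1/2},\qquad N=\lceil R^{3/2}\rceil,\qquad m=\lfloor c_0\,h^{1/2}R^{1/4}\rfloor,
\]
where the small constant $c_0$ is fixed in Lemma~\ref{l:crit}. Split $y\in\R^{3mN}$ into $N$ blocks $(y_{i,1},\dots,y_{i,3m})$, and define
\[
(By)_{i,l}=\tfrac12(y_{i,l+1}-y_{i,l})\quad(l<3m),\qquad
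a_i=\frac1{\sqrt m}\sum_{l\le m}y_{i,l},\qquad b_i=\frac1{\sqrt m}\sum_{l>2m}y_{i,l}.
\]
The $2N$ functionals $a_i,b_i$ are orthonormal. The matrix $B$ has full row rank, and its kernel consists of the vectors that are constant on each block. Its singular values are $\sin(\pi l/(6m))\in[1/(3m),1]$, $1\le l<3m$. Since $a_i-b_i$ has norm $\sqrt2$ and vanishes on the kernel,
\begin{equation}\label{B}
\|B\|\le1,\qquad\|w\|\le3m\|B\T w\|,\qquad|a_i-b_i|\le5m\|By\| .
\end{equation}
Fix a smooth nondecreasing $\chi\ge0$ with $\chi'=6$ on $[-2,2]$ and $\chi'=0$ outside $[-3,3]$. With $b_0=r$, let
\[
\Phi(y)=r^3\sum_{i=1}^N\phi\Big(\frac{b_{i-1}}r,\frac{a_i}r\Big),\qquad
\phi(b,a)=\psi(-b)\chi(-a)-\psi(b)\chi(a).
\]
The terms involve disjoint pairs of orthonormal coordinates and $r^3N\le2$. Hence $\Phi$ and its first three derivatives have norm $\lesssim1$. Every partial derivative $\partial\Phi/\partial a_i$ or $\partial\Phi/\partial b_i$ is nonpositive, and it vanishes when the corresponding variable exceeds $3r$ in modulus.

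\subsection{The Hard Function}

The variable is $X=(u,t,Y)$, where $Y$ is a $3mN\times J$ matrix. The chain acts on the first column $y=Ye_1$. The other columns only serve to defeat randomization, and no estimate in this subsection depends on $J$. Write
\[
w=BY,\qquad z=t-\gamma(u),\qquad\nu=\|(z,Y)\|,\qquad\zeta=1-\psi\big(\nu/(4\rho)\big).
\]
The valley is the curve $\nu=0$. We have $\zeta=1$ for $\nu\le2\rho$ and $\zeta=0$ for $\nu\ge4\rho$. Two walls make the gradient large away from the valley. The first is $\Pi(x)=[x-4\rho]_+^q$. The second is the $C^2$ function $V$ that vanishes on $[0,\rho]$ and satisfies
\[
V''(\nu)=C_*\,q(q-1)[\nu-\rho]_+^{q-2}\big(1-\psi(\nu/(8\rho))\big),
\]
where $C_*$ is a large constant chosen below. Thus $V=C_*[\nu-\rho]_+^q$ for $\nu\le4\rho$, and $V$ is affine for $\nu\ge8\rho$. Finally, let $C_1=3+\sup|\gamma'|$, and let $p$ be the convex function with $p=0$ on $[2R,\infty)$ and $p'(u)=-C_1r^2(1-\psi(u/(2R)))$. We set
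\begin{equation}\label{F}
F(X)=\zeta\Big[\tfrac12\bar\sigma(u)\|w\|^2+\Phi(y)\Big]+(1-\zeta)\,G(t,w)+\tfrac12\|w\|^2+V(\nu)+\Pi(\|Y\|)+p(u),
\end{equation}
with starting point $X_0=(0,2R,0)$.

\begin{lemma}\label{l:class}
For a suitable $C_*$, the function $F$ is $C^2$ and satisfies $F(X_0)-\inf F\le C$, $\|\nabla^2F(X_0)\|\le C$, $\nabla^2F\succeq-CI$ everywhere, and
\[
\|\nabla^2F(X')-\nabla^2F(X)\|\le C(1+\|\nabla F(X)\|)^\alpha\|X'-X\|\qquad\text{if }\|X'-X\|\le1 .
\]
Moreover, $\|\nabla F\|>1$ wherever $\nu\ge2\rho$.
\end{lemma}

\begin{proof}
All terms in \eqref{F} are $C^2$. By \eqref{gam} and $\rho^2\le R$, we have $\|\nabla^i\zeta\|\lesssim\rho^{-i}$ for $i\le3$. So $\zeta\Phi$ and its first three derivatives are bounded. The other terms of $F$ are nonnegative. At $X_0$ they vanish, except for $p(0)\le2C_1$, and their Hessians are bounded because $\bar\sigma(0)=0$. This proves the two claims about $X_0$.

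\emph{The gluing error.} Let $E=G(t,w)-\frac12\bar\sigma(u)\|w\|^2$, so that
\[
\tfrac12\zeta\bar\sigma\|w\|^2+(1-\zeta)G=G-\zeta E .
\]
We use the \emph{valley coordinates} $(u,z,Y)$, in which $\zeta$ and $V$ do not depend on $u$, and write $D$ for differentiation in $(z,Y)$. Then $E=\tilde E(\gamma(u),z,Y)$, where
\[
\tilde E(s,z,Y)=G(s+z,BY)-\tfrac12\sigma(s)\|BY\|^2 .
\]
By Lemma~\ref{l:cone}(ii), $\tilde E$, $D\tilde E$ and $D^2\tilde E$ vanish at $(z,Y)=0$ for every $s>d$. So do their derivatives in $s$. For $s\in[2d,2R]$ and $\nu\le4\rho\le d$, Lemma~\ref{l:cone}(iv) and Taylor's formula therefore give $\|D^i\partial_s^j\tilde E\|\lesssim K\rho^{3-i}s^{-j}$. The last part of \eqref{gam} now yields
\begin{equation}\label{E}
\|D^i\partial_u^j(\zeta E)\|\le C_2K\rho^{3-i}(R\rho)^{-j/2}\qquad(i\le3,\ j\le2),
\end{equation}
where $C_2$ does not depend on $C_*$. We fix $C_*=2C_2+2$.

\emph{Weak convexity.} Passing from valley coordinates to $(u,t,Y)$ transforms the Hessian of a function $\varphi$ by a congruence with bounded factors, and adds $-\gamma''\partial_z\varphi$ to its $uu$ entry. Since $|\gamma''|\lesssim1/R$, a lower bound $-CI$ survives this change, with a new constant, provided $|\partial_z\varphi|\lesssim R$. This applies to $V(\nu)$, which is convex in valley coordinates and has $V'\lesssim\rho^{q-1}=R$. The terms $\frac12\|w\|^2$, $\Pi$ and $p$ are convex. It remains to consider $G-\zeta E+V$.

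For $\nu\ge4\rho$ this is $G+V$, and Lemma~\ref{l:cone}(i) applies.

For $\nu\le2\rho$ it is $\frac12\bar\sigma\|w\|^2+V$. The second derivative of the first term in a direction $(\dot u,\dot w)$ is
\[
\tfrac12\bar\sigma''\|w\|^2\dot u^2+2\bar\sigma'\dot u\langle w,\dot w\rangle+\bar\sigma\|\dot w\|^2\ge-C\dot u^2,
\]
because $\|w\|\le2\rho$, $|\bar\sigma''|\lesssim\rho^{-2}$ and, by \eqref{glaeser}, $|\bar\sigma'|\lesssim\sqrt{\bar\sigma}/\rho$.

For $2\rho\le\nu\le4\rho$ we apply Lemma~\ref{l:cone}(i) to $G$ and treat $\varphi=V-\zeta E$ in valley coordinates. Here $D^2V\succeq C_*\rho^{q-2}I=C_*K\rho I$. By \eqref{E} and $K\rho^2=R$,
\[
D^2\varphi\succeq K\rho I,\qquad\|D\partial_u\varphi\|\le C_2\sqrt{K\rho},\qquad|\partial_u^2\varphi|\le C_2,\qquad|\partial_z\varphi|\lesssim R .
\]
Completing the square shows that the Hessian of $\varphi$ in these coordinates is at least $-(C_2+C_2^2)I$. Thus $\nabla^2F\succeq-CI$ everywhere.

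\emph{The gradient.} Let $\mu=\min\{[\nu-\rho]_+,\rho\}$ and $\mu'=[\|Y\|-4\rho]_+$. Then $V'\asymp\mu^{q-1}$ and $\Pi'=q\mu'^{\,q-1}$. Let $\partial_\nu$ be the derivative along the unit vector $(0,z,Y)/\nu$. It is nonnegative on $\|w\|^2$, $\bar\sigma\|w\|^2$ and $\Pi$, and zero on $p$. Hence $\partial_\nu F\ge V'-C$ for $0<\nu\le2\rho$. For $\nu\ge2\rho$ we have $V'\ge C_*R$. Lemma~\ref{l:cone}(iii) with $t_0=\gamma(u)$ and \eqref{E} give
\[
\partial_\nu(G-\zeta E)\ge-(1+C_2)R\ge-V'/2 .
\]
So $\partial_\nu F\ge V'/2-C$ in all cases, which proves the last claim of the lemma. If $\mu'>0$, then $\zeta=0$ nearby and every term of $F$ is nondecreasing in the direction $(0,0,Y)$. Hence $\|\nabla F\|\ge\Pi'$. Altogether,
\begin{equation}\label{gradlow}
(1+\mu+\mu')^{q-1}\lesssim1+\|\nabla F\| .
\end{equation}

\emph{Third derivatives.} We claim that, in the coordinates $(u,t,Y)$,
\begin{equation}\label{third}
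\|\nabla^3F\|\lesssim(1+\mu+\mu')^{q-3}.
\end{equation}
This is clear for $\zeta\Phi$, $p$, $\frac12\|w\|^2$ and $\Pi$. For $V$ we have $\|D^iV\|\lesssim\mu^{q-i}$ for $i=1,2,3$. By \eqref{gam},
\[
\|\nabla^3V\|\lesssim\mu^{q-3}+(\mu^{q-2}+\mu^{q-1})/R\lesssim1+\mu^{q-3}.
\]
For $\nu\le4\rho$, \eqref{sig} bounds the third derivative of $\frac12\bar\sigma\|w\|^2$ by a constant. This settles the region $\nu\le2\rho$.

For $\nu\ge2\rho$ we have $\mu^{q-3}=K$ and $\|w\|\le4\mu+\mu'$, so Lemma~\ref{l:cone}(i) handles $G$. It follows also that $\|\nabla^3E\|\lesssim K$ for $\nu\le4\rho$. Since $E$, $\nabla E$ and $\nabla^2E$ vanish on the valley, integration along segments with $u$ fixed gives $\|\nabla^iE\|\lesssim K\rho^{3-i}$ for $\nu\le4\rho$ and $i\le3$. Leibniz' rule yields $\|\nabla^3(\zeta E)\|\lesssim K$, and \eqref{third} is proved.

The functions $\mu$ and $\mu'$ are $C$-Lipschitz, so $1+\mu+\mu'$ changes by a bounded factor on any unit ball. The Lipschitz estimate now follows from \eqref{gradlow}, \eqref{third} and $q-3=\alpha(q-1)$.
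\end{proof}

We next show that approximate critical points occur only at the end of the chain.

\begin{lemma}\label{l:crit}
For a suitable $c_0>0$, $\|\nabla F(X)\|\le1/R$ implies $\|Y\|<2\rho$ and $|b_N|\ge r$.
\end{lemma}

\begin{proof}
Recall that $1/R=r^2$. Lemma~\ref{l:class} gives $\nu<2\rho$, so near $X$
\[
F=\tfrac12(1+\bar\sigma)\|w\|^2+\Phi(y)+V(\nu)+p(u).
\]
Differentiating in $Y$, we see that $\Gamma=(1+\bar\sigma)B\T w+\nabla\Phi(y)e_1\T$ has norm at most $\eta=r^2+V'(\nu)$. The inner product of $\Gamma e_1$ with the normalized indicator vector of block $i$ is $(\partial\Phi/\partial a_i+\partial\Phi/\partial b_i)/\sqrt3$. The two summands have the same sign, so $\|\nabla\Phi\|\le\sqrt3\,\eta$.

Each partial derivative of $\Phi$ vanishes unless its variable has modulus at most $3r$. Hence, for large $R$,
\[
|y\T\nabla\Phi|\le3r\sqrt{2N}\,\|\nabla\Phi\|\le CR^{1/4}\eta\le\rho\eta/3 .
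\]
If $V'(\nu)>0$, then $\nu>\rho$ and $r^2\ge\partial_\nu F\ge V'-\eta/3$, so $V'\le2r^2$. In all cases $\eta\le3r^2$. Therefore $(1+\bar\sigma)\|B\T w\|\le9r^2$ and, by \eqref{B},
\begin{equation}\label{small}
\|\nabla\Phi\|<6r^2,\qquad(1+\bar\sigma)\|w\|\le27mr^2 .
\end{equation}

Suppose that $u\le R$. The derivative of $F$ along $(1,\gamma'(u),0)$ equals $\frac12\bar\sigma'\|w\|^2-C_1r^2$, and its modulus is at most $(C_1-2)r^2$. So $\frac12\bar\sigma'\|w\|^2\ge2r^2$. But \eqref{sig}, \eqref{small} and $h\le R$ give
\[
\tfrac12|\bar\sigma'|\,\|w\|^2\le Cm^2r^5\le Cc_0^2r^2,
\]
a contradiction if $c_0$ is small.

Thus $u>R$ and $\bar\sigma=h/2$. By \eqref{B} and \eqref{small}, $|a_i-b_i|\le270m^2r^2/h\le270c_0^2r\le r$ for all $i$, again for small $c_0$. Suppose that $|b_N|<r$, and let $i\ge1$ be the first index with $|b_i|<r$. Then $|b_{i-1}|\ge r$ and $|a_i|\le2r$. Hence $\partial\Phi/\partial a_i=-6r^2$, contradicting \eqref{small}.
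\end{proof}

\subsection{Hiding the Chain}

Let $\calU$ be a Haar-distributed linear isometry of the space $\R^{3mN\times J}$, and let $F_\calU(u,t,Y)=F(u,t,\calU Y)$. The use of many rotated copies of one matrix, to confine an adaptive algorithm to Krylov information, follows an idea of Chewi et al.\ \cite{Chewi}.

\begin{lemma}\label{l:hide}
There is $J$, polynomially bounded in $R$, such that every randomized algorithm making fewer than $Nm$ oracle calls to $F_\calU$ returns a point with $\|\nabla F_\calU\|\le1/R$ with probability at most $1/4$.
\end{lemma}

\begin{proof}
By conditioning on its random seed, we may assume that the algorithm is deterministic. We may also assume that it makes $Nm-1$ calls, and we treat its output as the point of call number $Nm$.

Give row $(i,l)$ the \emph{level} $(i-1)m+\min\{m,[l-m]_+\}$. The matrix $B\T B$ couples only rows whose levels differ by at most one. The $i$th term of $\Phi$ involves only level $(i-1)m$, and $b_N$ involves only level $Nm$. Let $F^k$ be obtained from $F$ by deleting the terms of $\Phi$ of level at least $k$. We first study the \emph{modified run}, in which call $k$ is answered using $F^k_\calU$.

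For a subspace $\calE\subset\R^J$, let $\calV(k,\calE)$ consist of the matrices whose rows of level at most $k$ lie in $\calE+\R e_1$ and whose other rows lie in $\calE$. We shall construct independent standard Gaussian matrices $Z_1,Z_2,\dots$. Let $\calE_k$ be the span of the rows of $Z_1,\dots,Z_{2k}$, and let $\calV_k=\calV(k,\calE_k)$. For $J$ large these are proper subspaces. We reveal $\calU^{-1}$ gradually, starting with its restriction to $\calV_0$. At each stage, given what has been revealed, $\calU$ is uniformly distributed among the isometries consistent with it.

Suppose that $\calU^{-1}$ has been revealed on a subspace $\calW$, and that a matrix $x$ is determined by the revealed data. Choose a unit matrix $x'$ orthogonal to $\calU^{-1}\calW$ such that $x\in\calU^{-1}\calW+\R x'$. Then $\calU x'$ is uniform on the unit sphere of $\calW^\perp$. Reveal it, and set $Z=\xi\,\calU x'+Z'$. Here $\xi$ is a fresh chi-distributed variable with $\dim\calW^\perp$ degrees of freedom, and $Z'$ is a fresh standard Gaussian element of $\calW$. Then $Z$ is standard Gaussian and independent of the past. Moreover $\calU x\in\calW+\R Z$, and $\calU^{-1}$ is now known on $\calW+\R Z$.

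Assume that the first $k-1$ answers are determined by the revealed data, and that $\calU^{-1}$ is known on $\calV_{k-1}$. Apply the above operation in turn to the matrix components of the point and of the direction in call $k$. This defines $Z_{2k-1}$ and $Z_{2k}$, and the images $Y,Y'$ of these components under $\calU$ lie in $\calV(k-1,\calE_k)$. Now reveal $\calU^{-1}$ on $\calV_k$. The function $F^k$ depends on $Y$ only through $\|Y\|^2$, $\|BY\|^2$ and the entries of $Ye_1$ of level less than $k$. So the matrix components of its gradient and of its Hessian-vector product are linear combinations of
\[
Y,\quad Y',\quad B\T BY,\quad B\T BY'\quad\text{and elements of }\calV(k-1,\{0\}).
\]
All of these lie in $\calV_k$. Hence answer $k$ is determined by the revealed data, and the induction continues.

The subspace $\calE_{Nm}$ is uniformly distributed and has dimension $6m^2N^2$. The projection of $e_1$ on it therefore has expected squared norm $6m^2N^2/J$. Take $J=\lceil2400\,m^2N^2\rho^2/r^2\rceil$. By Markov's inequality, this projection has norm less than $r/(10\rho)$ with probability at least $3/4$.

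On this event, consider call $k$. If $\|Y\|>5\rho$, then $\zeta$ vanishes near the query point. Otherwise, since the rows of $Y$ of level at least $k$ lie in $\calE_k$, the entries of $Ye_1$ at these levels have joint norm less than $r/2$. The deleted terms of $\Phi$ then vanish near the query point, because $\phi(b,a)=0$ for $|b|\le\frac12$. In both cases $F^k=F$ near that point, so the modified run coincides with the true run. For $k=Nm$ we obtain $\|Y\|>5\rho$ or $|b_N|<r/2$. By Lemma~\ref{l:crit}, the output has gradient norm greater than $1/R$.
\end{proof}

\begin{theorem}\label{t:lower}
Let $\alpha\in[0,1]$, and let $\Delta,L_0,L_1,\delta,\kappa,M$ be positive and finite. There is $c>0$ such that, for every sufficiently small $\epsilon$, the following holds in some dimension polynomially bounded in $1/\epsilon$. For every randomized algorithm making at most $c\,\epsilon^{-\tau(\alpha)}$ oracle calls, there is a function satisfying AS.1--AS.5 on which the algorithm returns a point with $\|g\|\le\epsilon$ with probability at most $1/4$.
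\end{theorem}

\begin{proof}
Build $F$ with the exponent $\min\{\alpha,\alpha_*\}$, which has the same value of $\tau$ as $\alpha$. For $\lambda\in(0,1]$, set $f(x)=\lambda F_\calU(X_0+\lambda x)$ and $x_0=0$. By Lemma~\ref{l:class}, the initial gap is at most $C\lambda$, $\|H(x_0)\|\le C\lambda^3$ and $H\succeq-C\lambda^3I$. For $\|y-x\|\le1/\lambda$ we also have
\[
\|H(y)-H(x)\|\le C\lambda^4\big(1+\lambda^{-2}\|g(x)\|\big)^\alpha\|y-x\|\le C\lambda^2\big(1+\|g(x)\|^\alpha\big)\|y-x\| .
\]
So AS.1--AS.5 hold for a small $\lambda$ that does not depend on $R$. Take $R=\lambda^2/\epsilon$. Then $\|g\|\le\epsilon$ means $\|\nabla F_\calU\|\le1/R$, and $Nm\asymp R^{7/4}h^{1/2}\asymp\epsilon^{-\tau(\alpha)}$. Lemma~\ref{l:hide} bounds the success probability on average over $\calU$, and hence for some $\calU$.
\end{proof}

Define the \emph{complexity} of a class as the least number of oracle calls with which, in every dimension, some randomized algorithm finds a point with $\|g\|\le\epsilon$ with probability at least $1/2$ for every function of the class. Part (ii) below is the setting of \cite{GJT} with AS.5 added. For $\alpha=1$, part (iii) uses the smoothness condition of \cite[Example~5]{SJD}.

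\begin{corollary}\label{c:main}
For fixed positive constants and $\epsilon\to0$, the following hold.
\begin{enumerate}
\item[(i)] The complexity under AS.1--AS.5 is $\Theta(\epsilon^{-\tau(\alpha)})$.
\item[(ii)] If $\alpha=1$ and AS.4 is required only where $f(x)\le f(x_0)$, it is $\Theta(\epsilon^{-9/4})$.
\item[(iii)] If AS.1--AS.5 hold and AS.3 is required for all pairs $x,y$, it is $\Theta(\epsilon^{-13/6})$ for every $\alpha\in[0,1]$.
\end{enumerate}
\end{corollary}

\begin{proof}
Parts (i) and (ii) follow from Theorems~\ref{t:upper} and \ref{t:lower}. The class in (iii) contains the class of (i) with $\alpha=0$ and both Lipschitz constants equal to $L_0/2$, which gives the lower bound.

For the upper bound, let $f(x)\le f(x_0)$. A minimizer $\bar x$ of $f+\Delta\|\cdot-x\|$ satisfies $\|\bar x-x\|\le1$ and $\|g(\bar x)\|\le\Delta$. Applying AS.3 at $\bar x$ gives $\|H(z)-H(x)\|\lesssim1+\|z-x\|$ for all $z$. With $x=x_0$ and AS.5, this yields $\|g_0\|\lesssim1$ and then \eqref{ball} with $q=3$. For general $x$ it yields \eqref{near} with $\alpha=0$, since $tR\ge1$. The proof of Lemma~\ref{l:curv} thus gives $\lambda_{\max}(H(x))\lesssim R^{5/6}$, and we conclude as in Theorem~\ref{t:upper}.
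\end{proof}

\section{Conclusions and Perspectives}\label{s:concl}

For globally weakly convex functions with bounded initial gap and bounded initial Hessian, we have determined the dimension-free order of the matrix-free complexity for all $\alpha\in[0,1]$. The order $\epsilon^{-3/2}$ of Newton iterations is the same throughout this range. The optimal number of oracle calls is not: its exponent moves from $13/6$ to $9/4$, with a transition at $\alpha=3-2\sqrt2$. A single method attains all these orders.

The results are worst-case statements in high dimension, and we make no claim about the practical performance of \textsf{NKLS}. We have not determined the dependence on the problem constants or the complexity in moderate dimension. It also remains open how $\tau(\alpha)$ changes when a limited number of full Hessians may be evaluated and used as preconditioners.

\appendix

\section{Proof of Lemma~\ref{l:cone}}\label{a:cone}

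The function $c$ is smooth, convex, nonnegative and nondecreasing in $\|w\|$. By scaling, $\|\nabla^jc\|\lesssim\max\{d,\|(t,w)\|\}^{1-j}$ for $2\le j\le5$. Write
\[
S=2-t/R+Rc/\ell^2,\qquad\varphi(t)=R^2\Lambda(2-t/R),\qquad G=R^2\Lambda(S)-\varphi .
\]
The first assertions of the lemma follow. Moreover $G+\varphi$ is convex, $-R\le\varphi'\le0$, $|\varphi''|\lesssim1$ and $|\varphi'''|\lesssim1/R$. In particular $\nabla^2G\succeq-CI$.

For $t\ge d$ we have $c=\|(t,w)\|-t=\|w\|^2/(2t)+\calO(\|w\|^4)$, which gives (ii). Part (iii) follows from the monotonicity of $\nabla(G+\varphi)$ between $(t_0,0)$ and $(t,w)$, together with $\nabla G(t_0,0)=0$ and $|\varphi'(t)-\varphi'(t_0)|\le R$.

To complete (i), note that the third derivative of $R^2\Lambda(S)$ has norm at most
\[
R^2\big(\psi(S)\|\nabla^3S\|+3\psi'(S)\|\nabla S\|\,\|\nabla^2S\|+|\psi''(S)|\,\|\nabla S\|^3\big).
\]
The first term is $\lesssim A/d^2=K$. The other two vanish unless $S<1$. In that case $t>R$ and $c\le t\ell^2/R^2\le t$, so $\|w\|^2=c(c+2t)\le3t^2\ell^2/R^2$. Thus $\xi=R\|w\|/t$ satisfies $\xi\le\min\{\|w\|,2\ell\}$. Since $\|\nabla c\|\le2\|w\|/t$,
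\[
\|\nabla S\|\lesssim1/R+\xi/\ell^2\lesssim1/\ell,\qquad\|\nabla^2S\|\lesssim1/\ell^2 .
\]
Using $R\le\ell^2$, $R^2=\ell^q$ and $q\le4$, we bound the two terms by a constant times
\[
R^2\ell^{-2}(1/R+\xi/\ell^2)\le1+\ell^{q-4}\xi\lesssim1+\xi^{q-3}\le1+\|w\|^{q-3}.
\]

We turn to (iv). If $d\le t\le R$, then $G=Ac$ and $\|\nabla^{3+j}G\|\lesssim At^{-2-j}\le Kt^{-j}$. If $R\le t\le3R$, then $G(t,w)=R^2\hat G(t/R,w/\ell)$, where
\[
\hat G(s,v)=\Lambda\Big(2-s+\frac{\|v\|^2}{s+\sqrt{s^2+(\ell/R)^2\|v\|^2}}\Big)-\Lambda(2-s).
\]
For $1\le s\le3$ and $\|v\|\le4$, the derivatives of $\hat G$ up to order six are bounded. The components of $\partial_t^j\nabla^3G$ with at most two derivatives in $w$ are therefore $\lesssim R^{1-j}/\ell^2\le R^{-j}$. Since $\hat G$ is even in $v$, we also have $\|\partial_s^j\nabla_v^3\hat G\|\lesssim\|v\|\le4\rho/\ell$. Hence the remaining component is $\lesssim R^{-j}\ell^{q-4}\rho\le R^{-j}\rho^{q-3}=KR^{-j}$.\hfill$\Box$

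\section{Proof of Lemma~\ref{l:valley}}\label{a:valley}

On $[2d,2R]$, let
\[
U(t)=\sqrt{Rt}-dR/t,\qquad\omega(t)=\min\{t/(dR),(Rt)^{-1/2}\}.
\]
Then $U$ is increasing, $|U|\le2R$, $tU'\asymp1/\omega$, $|t^jU^{(j)}|\lesssim1/\omega$ for $j=2,3$, and $\omega\ge1/(2R)$. Define $\gamma$ by
\[
U(\gamma(u))=U(2R)-\big(U(2R)-U(2d)\big)\psi(u/R).
\]
It takes the required values at $u=0$ and for $u\ge R$. Below, $\omega$ is evaluated at $\gamma(u)$. For $j=1,2,3$, the $j$th derivative of the right-hand side has modulus $\lesssim R^{1-j}\lesssim\omega^{j-1}$. Differentiating the identity three times gives successively $|\gamma^{(j)}|\lesssim\gamma\omega^j$. Now \eqref{gam} follows from
\[
\gamma\omega\le\sqrt2,\qquad\gamma\omega^2\le1/R,\qquad\omega\le(Rd)^{-1/2}\le\min\{(R\rho)^{-1/2},1/d\}\le1 .
\]

Since $|\sigma^{(j)}(t)|\lesssim At^{-1-j}$ on $[2d,2R]$, the chain rule gives
\[
|\bar\sigma^{(j)}|\lesssim A\omega^j/\gamma\le(h/R)\,\omega^{j-1}\qquad(j=1,2,3).
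\]
Thus $|\bar\sigma'|\lesssim1$ and $|\bar\sigma''|+|\bar\sigma'''|\lesssim h/(Rd)=\rho^{-2}$.

Finally, $|\sigma'(t)|=\sigma(t)/t+A\psi'(2-t/R)/(Rt)$. The last term vanishes for $t\le R$. For $t\ge R$, \eqref{glaeser} applied to $\psi$ bounds it by $C\sqrt{\sigma A/t}/R\le C\sqrt\sigma/\ell$. Therefore $|\bar\sigma'|\lesssim\bar\sigma\omega+\sqrt{\bar\sigma}/\ell\lesssim(1+\bar\sigma)/\sqrt R$.\hfill$\Box$

\end{document}
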